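# Extended Stochastic Riccati Equations with Unbounded Market Coefficients: Neumann Problems on General Domains and a Sharp Correlation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Neumann problem attached to the extended stochastic Riccati equations (ESREs) of cone-constrained mean–variance portfolio selection with reflected factors. Huang, Shao and Zhang proved that it has a unique viscosity solution when the domain is bounded and $C^2$ and the coefficients are Lipschitz. We allow unbounded and nonsmooth domains and merely continuous coefficients. We require the factor equation to be nonexplosive and unique in law, and the reflection field to be compatible with the domain and to admit no sliding along the boundary.

Suppose that the cone is convex, the volatility has full rank and the short rate is bounded above. Suppose also that, outside a compact set, the correlation between portfolios and factors is bounded by a constant below $1/\sqrt2$. We prove that on every horizon there is exactly one viscosity solution that is bounded above. No growth or integrability condition is placed on the market price of risk. The constant is optimal: for each correlation in $[1/\sqrt2,1]$, both existence and uniqueness can fail.

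If the short rate and the market price of risk are bounded, neither convexity nor the correlation bound is needed. Our conditions on the factor are then necessary and sufficient for well-posedness among bounded functions, for all such markets and all bounded continuous terminal data.

## 1 Introduction

The continuous-time mean–variance problem can be embedded in stochastic linear–quadratic control, as shown by Zhou and Li [28]. With random coefficients and a cone constraint, its solution is described by two extended stochastic Riccati equations; see Hu and Zhou [17] and Hu, Shi and Xu [16]. After a logarithmic change of variable, these become backward stochastic differential equations (BSDEs) with quadratic generators that are in general neither convex nor concave.

This theory assumes bounded coefficients, which excludes the usual stochastic volatility models. Known results for unbounded coefficients use exponential integrability or a special structure; see, for example, Shen [24] and Gnoatto, Lavagnini and Picarelli [14]. In general semimartingale markets, Czichowsky and Schweizer [10] characterize the relevant solution as a maximal one. The uniqueness theorems of Briand and Hu [5] and Da Lio and Ley [11] for convex quadratic problems restrict the integrability or the growth of the data.

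Huang, Shao and Zhang [18] obtain bounded coefficients by reflecting the market factor in a bounded $C^2$ domain. For Lipschitz coefficients, they prove that the transformed ESRE yields the unique viscosity solution of a semilinear Neumann problem. Their proof combines a transformation of Kobylanski [20] with doubling of variables. Comparison theorems of this type are available for nonlinear boundary conditions (Barles [2]), for certain corners (Dupuis and Ishii [12]), and under exterior sphere and interior cone conditions (Ren and Wu [23]). They rest on Lipschitz-type structure conditions.

For rougher factor dynamics, Bayraktar and Sîrbu [3] and Costantini and Kurtz [6] showed that a comparison principle implies uniqueness in law. Viscosity solutions of Neumann problems have been constructed from weak solutions in [1, 7]. To cover square-root factors and general corners, we need the opposite implication, from uniqueness in law to comparison.

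This paper improves the well-posedness theorem of [18] in three respects.

1. **Unbounded markets.** Let the cone be convex and the short rate bounded above, and let the correlation at infinity be below $1/\sqrt2$. Under the factor conditions described next, we prove comparison and existence for a continuous market price of risk of arbitrary growth (Theorems 2 and 3). We also show that the solutions on bounded reflecting domains converge to this solution.
2. **Sharpness.** The threshold $1/\sqrt2$ cannot be improved (Theorem 4).
3. **General factors.** For bounded data we characterize the reflected factors for which the Neumann problem is well posed (Theorem 1). The conditions are absence of sliding, absence of explosion, and uniqueness in law. The domain is any open set with a compatible, possibly set-valued, reflection field.

Several ideas come from earlier work. The quantity $1-2\rho^2$ appears in explicit one-factor formulas (Hobson [15]), through the power transformation of Zariphopoulou [27]. Using convexity to perturb a semisolution is familiar from [5, 11]. Here it must be reconciled with a region where the Hamiltonian is not convex. The proof of Theorem 1 uses Krylov's shaking of coefficients [21], smooth supersolutions in the spirit of Fleming and Vermes [13], Kurtz's change of clock for constrained processes (see [7]), and Kobylanski's monotone stability argument [20].

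Section 2 recalls the ESREs. Section 3 introduces the factor model and treats bounded data. Section 4 treats unbounded markets, and Section 5 concludes. Two longer proofs are given in Appendices A and B.

## 2 Problem Formulation

We write $^*$ for transposition, $C_b$ for bounded continuous functions, and $\mathcal E$ for the stochastic exponential. Filtrations satisfy the usual conditions, and $W$ is a $d$-dimensional Brownian motion.

The market has a short rate $r$ and $m\le d$ risky assets, with excess returns $\widetilde\mu\in\mathbb R^m$ and volatility $\sigma\in\mathbb R^{m\times d}$. A portfolio $\pi$ takes values in a fixed nonempty closed cone $\Gamma\subset\mathbb R^m$, and wealth satisfies
$$dX=(rX+\langle\widetilde\mu,\pi\rangle)\,dt+\langle\sigma^*\pi,dW\rangle .$$
Minimizing $\operatorname{Var}X(T)$ for a prescribed mean leads to the ESRE
$$
\begin{cases}
dP=-\Big[2rP+\inf\limits_{\pi\in\Gamma}\big(P|\sigma^*\pi|^2+2\langle P\widetilde\mu+\sigma\Lambda,\pi\rangle\big)\Big]dt+\langle\Lambda,dW\rangle,\\
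P(T)=1,\qquad P>0,
\end{cases}\tag{2.1}
$$
and to the same equation with $-\Gamma$ in place of $\Gamma$ [17]. Our hypotheses are invariant under this change, so we consider only (2.1).

## 3 Reflected Factors, Quadratic BSDEs, and Neumann PDEs on General Domains

### 3.1 The Factor Process

Let $\mathcal D\subset\mathbb R^n$ be a nonempty open set. Put $Q=[0,T]\times\overline{\mathcal D}$ and $Q^\circ=[0,T)\times\overline{\mathcal D}$, with generic point $x=(t,v)$. The market coefficients are functions of time and of a factor $V\in\overline{\mathcal D}$.

**Assumption 1 (Market).** The functions $r,\widetilde\mu,\sigma$ are continuous on $Q$, and $\sigma\sigma^*$ is invertible at each point.

The market price of risk is $\theta=\sigma^*(\sigma\sigma^*)^{-1}\widetilde\mu$. For $F:Q\to\mathbb R^n$ and $G:Q\to\mathbb R^{n\times d}$, set
$$\mathcal L\varphi=\tfrac12\operatorname{Tr}(GG^*D^2\varphi)+\langle F,\nabla\varphi\rangle .$$
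Let $\mathcal N(v)$ denote the set of directions of reflection at $v\in\overline{\mathcal D}$.

**Assumption 2 (Factor data).** The functions $F,G$ are continuous. Each $\mathcal N(v)$ is a convex, possibly empty, subset of the closed unit ball, and is empty for $v\in\mathcal D$. The graph of $\mathcal N$ is closed. If $\varphi\in C^2(\mathbb R^n)$ has a local minimum relative to $\overline{\mathcal D}$ at $v$, then for each $t$ at least one of the following holds:

- $\langle\gamma,\nabla\varphi(v)\rangle\ge0$ for some $\gamma\in\mathcal N(v)$;
- $\mathcal L\varphi(t,v)\ge0$ and $G(t,v)^*\nabla\varphi(v)=0$.

Assumption 2 is in force throughout. Its conditions on $\mathcal N$ hold for *normal reflection* in every open set. In that case $\mathcal N(v)$ is the convex hull of all limits of inward unit proximal normals to $\overline{\mathcal D}$ at points tending to $v$. This set is nonempty on the boundary of $\overline{\mathcal D}$, and a nonzero gradient at a local minimum is an inward proximal normal.

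Let $\mathcal N_\delta(v)$ be the closed convex hull of $\bigcup_{|v'-v|\le\delta}\mathcal N(v')$. Convexity and closedness of the graph give
$$\bigcap_{\delta>0}\mathcal N_\delta(v)=\mathcal N(v).\tag{3.1}$$

For $x_0=(t_0,v_0)\in Q^\circ$, consider
$$
\begin{cases}
dV_s=F(s,V_s)\,ds+G(s,V_s)\,dW_s+\gamma_s\,d\zeta_s,\qquad V_{t_0}=v_0,\\
V_s\in\overline{\mathcal D},\qquad \gamma_s\in\mathcal N(V_s)\quad d\zeta\text{-a.e.}
\end{cases}\tag{3.2}
$$
Here $V,\zeta$ are continuous and adapted, $\zeta$ is nondecreasing, and $\gamma$ is progressive. A *weak solution* solves (3.2) on $[t_0,T]$, on some filtered probability space. A *local solution* solves it on $[t_0,\mathfrak e)$, for a stopping time $\mathfrak e\in(t_0,T]$. We use three conditions.

- **(F1) No sliding.** There is no Lipschitz path $y:[0,\ell]\to\overline{\mathcal D}$ with $\ell>0$ and $\dot y\in\mathcal N(y)$ a.e.
- **(F2) No explosion.** For every local solution, $V$ is a.s. bounded on $[t_0,\mathfrak e)$.
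- **(F3) Uniqueness in law.** For each $x_0\in Q^\circ$, all weak solutions give the same law to $V$.

The first condition supplies a substitute for the defining function of a smooth domain.

**Lemma 1.** Assume (F1). For every compact $\mathcal C\subset\overline{\mathcal D}$ and $\eta>0$, there is $\phi\in C^\infty(\mathbb R^n)$ with $0\le\phi\le\eta$ and
$$\langle\gamma,\nabla\phi(v)\rangle\ge1\qquad\text{for } v\in\mathcal C,\ \gamma\in\mathcal N(v).$$

*Proof.* Call a piecewise linear path $y$ in $\mathbb R^n$ *$\varepsilon$-admissible* if, for each closed linear piece, there are $v\in\mathcal C$ and $\gamma\in\mathcal N(v)$ with $\dot y=\gamma$ and $|y-v|<\varepsilon$ on that piece. Let $l_\varepsilon(y_0)$ be the supremum of the durations of such paths from $y_0$, or zero if there are none. Small translates of admissible paths are admissible, so $l_\varepsilon$ is lower semicontinuous.

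We have $\sup l_\varepsilon\to0$ as $\varepsilon\to0$. Otherwise, admissible paths of a fixed duration would converge uniformly along a sequence $\varepsilon\to0$. The short difference quotients of the limit $y$ at a time $s$ lie in $\mathcal N_\delta(y(s))$. By (3.1), $y$ would violate (F1).

Fix $\varepsilon$ with $l_\varepsilon\le\eta$. For $v\in\mathcal C$, $\gamma\in\mathcal N(v)$, $|y_0-v|<\varepsilon/2$ and $0<h<\varepsilon/2$, concatenation gives
$$l_\varepsilon(y_0)\ge h+l_\varepsilon(y_0+h\gamma).$$
Let $\phi$ be a mollification of $\eta-l_\varepsilon$ at a scale below $\varepsilon/2$. Then $\phi(v+h\gamma)-\phi(v)\ge h$, which proves the claim. ∎

### 3.2 The Logarithmic Transformation

With $Y=\log P$ and $Z=\Lambda/P$, equation (2.1) becomes the BSDE with terminal value zero and generator
$$\mathcal H(x,z)=2r(x)+\tfrac12|z|^2+\inf_{p\in\sigma(x)^*\Gamma}\big\{|p|^2+2\langle\theta(x)+z,p\rangle\big\}.$$
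Let $\Pi=\Pi(x)$ be the orthogonal projection onto the range of $\sigma(x)^*$. Define
$$\varrho(x)=\sup\big\{|\Pi(x) z|:\ z\in\operatorname{Ran}G(x)^*,\ |z|\le1\big\}\in[0,1].$$
This is the largest instantaneous correlation between a long–short portfolio and a linear combination of the factors.

**Proposition 1.** Under Assumption 1, $\mathcal H$ is continuous, and
$$2r+\tfrac12|z|^2-|\theta+\Pi z|^2\le\mathcal H(x,z)\le2r+\tfrac12|z|^2,\tag{3.3}$$
$$|\mathcal H(x,z)-\mathcal H(x,z')|\le5(|\theta|+|z|+|z'|)\,|z-z'|.$$
If $\Gamma$ is convex, $z_1,z_2\in\operatorname{Ran}G(x)^*$, and $\alpha_1,\alpha_2\ge0$ have sum one, then
$$\mathcal H\Big(x,\sum_i\alpha_iz_i\Big)\le\sum_i\alpha_i\mathcal H(x,z_i)-\frac{1-2\varrho(x)^2}{2}\,\alpha_1\alpha_2|z_1-z_2|^2.\tag{3.4}$$

*Proof.* Comparison with $p=0$ shows that a minimizer satisfies $|p|\le2|\theta+z|$. This gives the Lipschitz estimate. It also allows $\pi$ to be restricted locally to a fixed compact set, which gives continuity.

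The infimum is nonpositive and equals
$$\operatorname{dist}(-\theta-\Pi z,\sigma^*\Gamma)^2-|\theta+\Pi z|^2 .$$
This proves (3.3). For convex $\Gamma$ the first term is convex in $z$. The rest of $\mathcal H$ is a polynomial with quadratic part $\frac12|z|^2-|\Pi z|^2$, and (3.4) follows. ∎

### 3.3 The Neumann Problem with Bounded Data

For a continuous $H:Q\times\mathbb R\times\mathbb R^d\to\mathbb R$, consider
$$
\begin{cases}
\partial_tu+\mathcal Lu+H(x,u,G^*\nabla u)=0,\\
\langle\gamma,\nabla u\rangle=0\qquad\text{for }\gamma\in\mathcal N(v).
\end{cases}\tag{3.5}
$$
For $\varphi\in C^{1,2}$, write $\mathfrak R[\varphi]=-\partial_t\varphi-\mathcal L\varphi-H(x,\varphi,G^*\nabla\varphi)$. Touching is always understood locally and relative to $Q$.

**Definition 3.1.** An upper semicontinuous $w:Q\to\mathbb R$ is a *subsolution* if, whenever $\varphi\in C^{1,2}(\mathbb R^{1+n})$ touches $w$ from above at $x=(t,v)\in Q^\circ$,
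$$\mathfrak R[\varphi](x)\le0\quad\text{or}\quad\langle\gamma,\nabla\varphi(x)\rangle\ge0\ \text{ for some }\gamma\in\mathcal N(v).$$
*Supersolutions* are lower semicontinuous, are touched from below, and satisfy the reversed inequalities. A *viscosity solution* is both a subsolution and a supersolution.

*Comparison holds for $H$* if $w\le w'$ for every bounded subsolution $w$ and bounded supersolution $w'$ with $w(T,\cdot)\le w'(T,\cdot)$. The problem is *well posed for $H$* if, in addition, each $g\in C_b(\overline{\mathcal D})$ is the terminal value of a bounded viscosity solution.

For smooth domains this is the relaxed boundary condition used in [18].

Call $\varphi$ a *classical supersolution at $x$* if $\mathfrak R[\varphi](x)\ge0$ and $\langle\gamma,\nabla\varphi(x)\rangle\le0$ for all $\gamma\in\mathcal N(v)$. It then satisfies the viscosity condition at $x$, by Assumption 2 applied to the difference between $\varphi$ and a test function. The same holds for classical subsolutions.

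Let $\mathscr H$ be the class of continuous $H$ such that, for some constant $C$,
$$
\begin{aligned}
|H(x,y,z)|&\le C(1+|z|^2),\\
|H(x,y,z)-H(x,y,z')|&\le C(1+|z|+|z'|)|z-z'|,\\
H(x,y,z)-H(x,y',z)&\le C(y-y')\qquad\text{for }y\ge y'.
\end{aligned}
$$
No modulus of continuity in $x$ is required.

**Theorem 1.** Under Assumption 2, the following are equivalent.

1. Conditions (F1)–(F3) hold.
2. Problem (3.5) is well posed for every $H\in\mathscr H$.
3. Problem (3.5) is well posed for the generator $\mathcal H$ of every market that satisfies Assumption 1 and has bounded $r$ and $\theta$.

In this case (3.2) has a weak solution from every point of $Q^\circ$. Let $u$ be the bounded solution for $H\in\mathscr H$ and $g\in C_b$. Along any weak solution, the BSDE
$$Y_s=g(V_T)+\int_s^TH(\varsigma,V_\varsigma,Y_\varsigma,Z_\varsigma)\,d\varsigma-\int_s^T\langle Z_\varsigma,dW_\varsigma\rangle\tag{3.6}$$
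has exactly one solution with $Y$ bounded. It satisfies $Y_s=u(s,V_s)$ and $Z_s=z(s,V_s)$ for a Borel function $z$.

**Remark 1.** In the setting of [18], $\mathcal N(v)=\{\nabla\phi(v)\}$ on $\partial\mathcal D=\{\phi=0\}$. Along a sliding path, $\phi$ would vanish and have derivative one, so (F1) holds. Condition (F2) is trivial, and (F3) follows from [22]. Thus Theorem 1 contains the existence, uniqueness and comparison results of [18], with the market coefficients merely continuous.

We prepare the proof with a version of Perron's method [9]. Fix $H\in\mathscr H$, $g\in C_b$, and
$$b(t)=b_0+b_1(T-t),\qquad b_0\ge\|g\|_\infty,\quad b_1\ge\sup|H(\cdot,\cdot,0)|.$$
Let $\mathcal S^+$ consist of the continuous functions $\psi\le b$ on $Q$ with the following properties:

- $\psi(T,\cdot)\ge g$;
- $\psi=b$ outside a compact set;
- near each point of $Q$, $\psi$ is the minimum of finitely many classical supersolutions.

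Define $\mathcal S^-$ symmetrically, using $-b$, maxima and subsolutions.

**Lemma 2.** Assume (F1) and comparison for $H\in\mathscr H$. Then $u=\inf\mathcal S^+=\sup\mathcal S^-$ is a bounded viscosity solution with $u(T,\cdot)=g$. It is the locally uniform limit of a sequence in $\mathcal S^+$, and of a sequence in $\mathcal S^-$.

*Proof.* Put $u^+=\inf\mathcal S^+$ and $u^-=\sup\mathcal S^-$. Members of $\mathcal S^+$ are supersolutions and members of $\mathcal S^-$ are subsolutions. Comparison therefore gives $-b\le u^-\le u^+\le b$.

*Terminal value.* Fix $v_0\in\overline{\mathcal D}$ and $\eta>0$. For large $A$, the function $\chi=g(v_0)+\eta+A|v-v_0|^2$ dominates $g$ and exceeds $\max b$ when $|v-v_0|\ge1$. Take $\phi$ from Lemma 1 for the set $\{|v-v_0|\le2\}$, with $0\le4A\phi\le\eta$. For large $A'$, the function
$$\varphi=\chi+\eta-4A\phi+A'(T-t)$$
is a classical supersolution on that set. Hence $\min(\varphi,b)\in\mathcal S^+$, and $u^+(T,v_0)\le g(v_0)+2\eta$. Thus $u^+(T,\cdot)=g$.

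*Subsolution property.* The function $u^+$ is upper semicontinuous. Suppose that $\varphi$ touches it from above at $x_0\in Q^\circ$ and that both alternatives in Definition 3.1 fail. After adding $|x-x_0|^4$, the contact is strict.

For small $\delta$, and then small $\eta$, the function $\varphi-\eta$ is a classical supersolution on $Q\cap\{|x-x_0|\le2\delta\}\subset Q^\circ$. It also exceeds $u^+$ on the shell $\delta\le|x-x_0|\le2\delta$. Since $\mathcal S^+$ is closed under finite minima, compactness gives $\psi\in\mathcal S^+$ with $\psi<\varphi-\eta$ on the shell. Replace $\psi$ by $\min(\psi,\varphi-\eta)$ in the ball. The result belongs to $\mathcal S^+$ and is below $u^+$ at $x_0$, a contradiction.

Symmetrically, $u^-$ is a supersolution with terminal value $g$. Comparison gives $u^+\le u^-$, so $u$ is continuous. The last assertion follows by taking finite minima and maxima over compact sets. ∎

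**Lemma 3.** For each $\psi\in\mathcal S^+$ there is a bounded Borel function $z_\psi$ such that, along every local solution, the process
$$\psi(s,V_s)+\int_{t_0}^sH(\cdot,\psi,z_\psi)(\varsigma,V_\varsigma)\,d\varsigma-\int_{t_0}^s\langle z_\psi(\varsigma,V_\varsigma),dW_\varsigma\rangle$$
is nonincreasing. The symmetric statement holds for $\mathcal S^-$.

*Proof.* Cover $Q$ by finitely many relatively open sets $U_i$ on which $\psi=\min_j\varphi_{ij}$. All but one can be taken bounded, with $\psi=b$ on the remaining one. Put $z_\psi(x)=G^*\nabla\varphi_{ij}(x)$ for the first pair $(i,j)$ with $x\in U_i$ and $\varphi_{ij}(x)=\psi(x)$.

Using a Lebesgue number of the cover, divide time into stochastic intervals on each of which $(s,V_s)$ stays in one $U_i$. There, Itô's and Tanaka's formulas give the assertion with $G^*\nabla\varphi_{ij}$ in place of $z_\psi$, where $j$ is an active index. Indeed, both the reflection terms and the local-time terms are nonincreasing.

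Finally, the bracket of a continuous semimartingale does not charge its zero set. Applied to $(\psi-\varphi_{ij})(s,V_s)$, this shows that all active pairs give the same integrand a.e. ∎

**Lemma 4.** Assume (F1), and comparison for every $H=f(x)$ with $f\in C_b(Q)$. Then (F2) and (F3) hold. Moreover, for every compact $\mathcal C\subset Q$ and $\varepsilon>0$, there is a continuous $\psi:Q\to[0,1]$ such that
$$
\begin{gathered}
\psi\le\varepsilon\text{ on }\mathcal C,\qquad \psi=1\text{ outside a compact set},\\
\psi\text{ is locally a finite minimum of classical supersolutions for }H=0.
\end{gathered}\tag{3.7}
$$

*Proof.* Lemma 2 with $H=0$, $g=0$ and $b=1$ gives (3.7). Take $\mathcal C=\{x_0\}$. By Lemma 3, along a local solution from $x_0$ the process $\psi(s,V_s)$ is dominated by a nonnegative martingale with initial value at most $\varepsilon$. It therefore reaches $1$ with probability at most $\varepsilon$. This proves (F2).

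Let $u^f$ be the solution for $H=f$ and $g=0$. Lemmas 2 and 3 give, along every weak solution,
$$u^f(s,V_s)=\mathbb E\Big[\int_s^Tf(\varsigma,V_\varsigma)\,d\varsigma\,\Big|\,\mathcal F_s\Big].$$
Take $f=\chi_j(t)\varphi(v)$, where $\varphi\in C_b$ and $\chi_j$ approximates the Dirac mass at $s'\in(s,T)$. In the limit, $\mathbb E[\varphi(V_{s'})|\mathcal F_s]$ is a bounded Borel function of $V_s$ that does not depend on the weak solution. This property is stable under bounded pointwise limits in $\varphi$, so it holds for all bounded Borel $\varphi$. It determines the finite-dimensional distributions, which proves (F3). ∎

The next result builds a weak solution out of a subsolution. It replaces the doubling of variables.

**Proposition 2 (Selection of a weak solution).** Assume (F1) and (F2). Let $k\ge0$, $f,p\in C_b(Q)$, $q\in C_b(Q;\mathbb R^d)$ and $g\in C_b(\overline{\mathcal D})$. Let $w$ be a bounded subsolution for
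$$H(x,y,z)=f(x)+k(p(x)-y)^++k|z-q(x)|,$$
with $w(T,\cdot)\le g$. For each $x_0\in Q^\circ$ there are a weak solution from $x_0$ and progressive processes $a,c$, with $|a|\le k$ and $0\le c\le k$, such that
$$w(x_0)\le\mathbb E^a\Big[D_Tg(V_T)+\int_{t_0}^TD_s\big(f+c_sp-\langle a_s,q\rangle\big)(s,V_s)\,ds\Big].\tag{3.8}$$
Here $D_s=\exp(-\int_{t_0}^sc_\varsigma\,d\varsigma)$ and $d\mathbb P^a/d\mathbb P=\mathcal E(\int_{t_0}^\cdot\langle a,dW\rangle)_T$.

The proof is in Appendix A.

**Proposition 3.** Under (F1)–(F3), comparison holds for every $H\in\mathscr H$, and the assertions of Theorem 1 about (3.2) and (3.6) are true.

The proof is in Appendix B.

*Proof of Theorem 1.* Proposition 3 and Lemma 2 show that (1) implies (2). Proposition 1 shows that (2) implies (3). Assume (3), and use markets with $\widetilde\mu=0$. For these, (3.3) gives
$$|\mathcal H-2r|\le\tfrac12|z|^2.\tag{3.9}$$

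*Step 1. There is no sliding.* Take $r=0$, and suppose that $y$ violates (F1). If $y$ is constant, then $0\in\mathcal N(y(0))$. The indicator of the point $(0,y(0))$ is then a subsolution that exceeds the solution $0$, which is impossible.

Otherwise we may assume that $y(0)\ne y(\ell)$. Choose $g$ with $g(y(0))<g(y(\ell))$, and let $u$ be the corresponding solution. Fix $t<T$ with $u(t,y(0))<c:=u(t,y(\ell))$. Put $w=\max(u,c)$ on $\{t\}\times y([0,\ell])$, and $w=u$ elsewhere.

Where $w=u$, an upper test function for $w$ is also one for $u$. Where $w>u$, the point is $(t,y(s))$ with $s<\ell$, and an upper test function satisfies $\varphi(t,y(s'))\ge\varphi(t,y(s))$ for $s'$ near $s$. Since the graph of $\mathcal N$ is closed, this forces $\langle\gamma,\nabla\varphi\rangle\ge0$ for some $\gamma\in\mathcal N(y(s))$. So $w$ is a subsolution, and this contradicts comparison.

*Step 2. Linear comparison holds.* Let $w,w'$ be a bounded subsolution and supersolution for $H=f\in C_b(Q)$, ordered at time $T$. Consider
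$$-\log(1-\varepsilon w)-K\varepsilon^2(1+T-t),\qquad\log(1+\varepsilon w')+K\varepsilon^2(1+T-t).$$
The two changes of variable satisfy $\Phi''=(\Phi')^2$ and $\Phi''=-(\Phi')^2$ respectively, and both have $\Phi'=\varepsilon+O(\varepsilon^2)$. By (3.9), for a fixed large $K$ and all small $\varepsilon$, these functions are a subsolution and a supersolution for the market with $2r=\varepsilon f$. They are ordered at time $T$. Compare them, divide by $\varepsilon$, and let $\varepsilon\to0$ to obtain $w\le w'$.

Lemma 4 now gives (F2) and (F3). ∎

## 4 Unbounded Market Coefficients

In this section $H=\mathcal H$, unless another Hamiltonian is named.

**Assumption 3 (Weak correlation at infinity).** The cone $\Gamma$ is convex, and $r\le\bar r$ for a constant $\bar r\ge0$. There are a compact set $\mathcal C_0\subset Q$ and a constant $\bar\varrho\in[0,1/\sqrt2)$ such that $\varrho\le\bar\varrho$ on $Q\setminus\mathcal C_0$.

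Nothing is assumed about the size of $\theta$, or about the correlation on $\mathcal C_0$. Set
$$\lambda_0=1-2\bar\varrho^2\in(0,1].$$
For a continuous, compactly supported $\chi:Q\to[0,1]$, define
$$\mathcal H^\chi=\chi\mathcal H+(1-\chi)\big(2\bar r+\tfrac12|z|^2\big).$$
By Proposition 1,
$$\mathcal H^\chi\in\mathscr H,\qquad \mathcal H\le\mathcal H^\chi\le2\bar r+\tfrac12|z|^2.\tag{4.1}$$
Under (F1)–(F3), Theorem 1 and Lemma 4 provide the functions in (3.7).

### 4.1 The Comparison Principle

For $\lambda\ne0$, put
$$\mathcal M_\lambda(u_1,u_2)=\frac1\lambda\log\big(e^{\lambda u_1}+e^{\lambda u_2}\big),\qquad\alpha_i=\frac{e^{\lambda u_i}}{e^{\lambda u_1}+e^{\lambda u_2}}.$$
This is a smoothed maximum for $\lambda>0$ and a smoothed minimum for $\lambda<0$.

**Lemma 5.** Let Assumption 1 hold and let $\Gamma$ be convex. Let $u_1,u_2\in C^{1,2}$, $u=\mathcal M_\lambda(u_1,u_2)$ and $z_i=G^*\nabla u_i$. Then $\nabla u=\sum_i\alpha_i\nabla u_i$, and
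$$\mathfrak R[u]\ge\sum_i\alpha_i\mathfrak R[u_i]+\frac{1-2\varrho^2-\lambda}{2}\,\alpha_1\alpha_2|z_1-z_2|^2.\tag{4.2}$$

*Proof.* Differentiation gives the formula for the gradient, and
$$(\partial_t+\mathcal L)u=\sum_i\alpha_i(\partial_t+\mathcal L)u_i+\tfrac\lambda2\alpha_1\alpha_2|z_1-z_2|^2.$$
Combine this with (3.4). ∎

The lemma also applies when $u_1$ is only a viscosity supersolution and $u_2$ is a classical one. If $\varphi$ touches $u$ from below, then
$$\varphi_1=\lambda^{-1}\log(e^{\lambda\varphi}-e^{\lambda u_2})$$
is well defined near the contact point and touches $u_1$ from below. The boundary alternative for $\varphi_1$ passes to $\varphi$ by the gradient formula. Otherwise we apply (4.2) to $\varphi_1$ and $u_2$. If $u_2$ is locally a finite minimum of classical supersolutions, we use one that is active at the contact point.

**Theorem 2 (Comparison principle).** Suppose that Assumptions 1–3 and (F1)–(F3) hold. Let $w$ be a subsolution that is bounded above, and let $w'$ be any supersolution. If $w(T,\cdot)\le w'(T,\cdot)$, then $w\le w'$ on $Q$.

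*Proof.* Fix $x_0\in Q$ and $M>\sup w$. The function $b(t)=M+2\bar r(T-t)$ is a classical supersolution.

*Step 1. Making $w'$ strict on $\mathcal C_0$.* For $N>0$, put
$$w_1=\mathcal M_{-2}(w',b+N)+\tfrac12\log(1+e^{-2N}).$$
At time $T$ both $w'$ and $b$ dominate $w$, so $w_1(T,\cdot)\ge w(T,\cdot)$. Also $w_1\to w'$ pointwise as $N\to\infty$.

Apply (4.2) with $\lambda=-2$ and $z_2=0$. Since $\varrho\le1$, its last term is at least
$$\tfrac12\alpha_1\alpha_2|z_1|^2=\tfrac12e^{2(w'-b-N)}|\alpha_1z_1|^2 .$$
The lower semicontinuous function $w'$ is bounded below on $\mathcal C_0$. Hence, for some $\delta>0$, the function $w_1$ satisfies
$$\mathfrak R[w_1]\ge\delta\,\mathbf 1_{\mathcal C_0}|G^*\nabla w_1|^2\tag{4.3}$$
in the viscosity sense, with the usual boundary alternative.

*Step 2. Lifting $w_1$ at infinity.* Take $\psi$ from (3.7) with $\mathcal C=\mathcal C_0\cup\{x_0\}$, and set
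$$u_2=b+\tfrac15\log(\psi+\varepsilon),\qquad w_2=\mathcal M_{\lambda_0}(w_1,u_2).$$
Each smooth branch of $u_2$ satisfies the classical boundary inequality and
$$(\partial_t+\mathcal L)u_2\le-2\bar r-\tfrac52|z_2|^2.$$
By (3.3), it satisfies $\mathfrak R[u_2]\ge2|z_2|^2$.

Outside $\mathcal C_0$, every term on the right of (4.2) is nonnegative. On $\mathcal C_0$ we have $\frac12(1-2\varrho^2-\lambda_0)\ge-1$. By (4.3), the right side of (4.2) is there at least
$$\alpha_1\delta|z_1|^2+2\alpha_2|z_2|^2-2\alpha_1\alpha_2\big(|z_1|^2+|z_2|^2\big)\ge\alpha_1(\delta-2\alpha_2)|z_1|^2 .$$
Moreover, on $\mathcal C_0$,
$$\alpha_2\le e^{\lambda_0(u_2-w_1)}\le C\varepsilon^{\lambda_0/5},$$
with $C$ independent of $\varepsilon$. So $w_2$ is a supersolution for small $\varepsilon$. It dominates $w_1$, and it exceeds $b$ outside a compact set $\mathcal C_1$. Finally, $w_2(x_0)\to w_1(x_0)$ as $\varepsilon\to0$.

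*Step 3. Reduction to bounded data.* Choose $\chi=1$ on $\mathcal C_1$. The function $\min(w_2,b)$ is a bounded supersolution for $\mathcal H^\chi$, because $\mathcal H^\chi=\mathcal H$ wherever $w_2<b$.

By (4.1), for large $c$ the function $\max(w,-c(1+T-t))$ is a bounded subsolution for $\mathcal H^\chi$. It lies below $\min(w_2,b)$ at time $T$. Theorem 1 gives $w(x_0)\le w_2(x_0)$. Let $\varepsilon\to0$, and then $N\to\infty$. ∎

### 4.2 Existence and Approximation by Bounded Domains

**Theorem 3.** Suppose that Assumptions 1–3 and (F1)–(F3) hold.

(a) Problem (3.5) with $H=\mathcal H$ and $u(T,\cdot)=0$ has exactly one viscosity solution that is bounded above. It satisfies $u\le2\bar r(T-t)$.

(b) Along every weak solution of (3.2), the process $P_s=e^{u(s,V_s)}$ solves the ESRE (2.1). Here $\Lambda_s$ is a Borel function of $(s,V_s)$, and $\int_{t_0}^T|\Lambda_s|^2ds<\infty$ a.s.

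(c) Let $\mathcal D_j\subset\mathcal D$ be bounded open sets with reflection fields $\mathcal N_j$ for which Assumption 2, (F1) and (F3) hold. Suppose that $(\mathcal D_j,\mathcal N_j)$ agrees with $(\mathcal D,\mathcal N)$ on $\{|v|<j\}$. Then the solutions on $[0,T]\times\overline{\mathcal D}_j$ with terminal value zero converge to $u$ locally uniformly.

*Proof.* Uniqueness follows from Theorem 2.

*Step 1. A lower barrier.* Put $k_0=2|r|+(2+4/\lambda_0)|\theta|^2$. For $z\in\operatorname{Ran}G(x)^*$, (3.3) and Young's inequality give
$$
\mathcal H(x,z)\ge
\begin{cases}
\frac{\lambda_0}4|z|^2-k_0(x),&x\notin\mathcal C_0,\\[2pt]
-\frac32|z|^2-k_0(x),&x\in\mathcal C_0.
\end{cases}\tag{4.4}
$$
For $y>0$, define the increasing function
$$\Theta(y)=\frac2{\lambda_0}\log y+\varepsilon\big(e^{(y-1)/\varepsilon}-1\big).$$
We have $\Theta'\ge2/(\lambda_0y)$ and $\Theta''\ge-2/(\lambda_0y^2)$, so
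$$\tfrac12\Theta''+\tfrac{\lambda_0}4(\Theta')^2\ge0.$$
If $\varepsilon\le1/2$, then on $[1-\varepsilon,1]$ we have $\Theta'\le1+4/\lambda_0$ and $\Theta''\ge1/(e\varepsilon)-8/\lambda_0$. Hence $\Theta''\ge3(\Theta')^2$ on this interval when $\varepsilon$ is small.

Let $\mathcal C\supset\mathcal C_0$ be compact, and take $\psi$ from (3.7). Let $A$ bound $k_0$ on the bounded set $\{\psi<1\}$, and put
$$\underline u=\Theta(1-\psi)-A(T-t),$$
with value $-\infty$ where $\psi=1$. At a point where $\psi<1$, an active branch $y$ of $1-\psi$ is a classical subsolution for $H=0$. Writing $\xi=G^*\nabla y$, the corresponding branch of $\underline u$ satisfies
$$(\partial_t+\mathcal L)\underline u+\mathcal H(x,\Theta'\xi)\ge A+\tfrac12\Theta''|\xi|^2+\mathcal H(x,\Theta'\xi)\ge0 .$$
The last inequality uses (4.4) and the two properties of $\Theta$. The boundary inequality is preserved because $\Theta'>0$. Thus $\underline u$ is a subsolution on $\{\psi<1\}$, with $\underline u\le0$ and
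$$\underline u\ge\Theta(1-\varepsilon)-A(T-t)\quad\text{on }\mathcal C.\tag{4.5}$$
Note that $\Theta(1-\varepsilon)\to0$ as $\varepsilon\to0$.

*Step 2. Passage to the limit.* Choose cutoffs $\chi_j$ equal to one on $\{|v|\le j\}$. Let $u_j$ be the bounded solution for $\mathcal H^{\chi_j}$ with terminal value zero. For large $c$, the function $\max(\underline u,-c(1+T-t))$ is a bounded subsolution of that problem. By Theorem 1 and (4.1),
$$\underline u\le u_j\le2\bar r(T-t).\tag{4.6}$$

Since $\mathcal C$ and $\varepsilon$ in (4.5) are arbitrary, the upper and lower half-relaxed limits of $(u_j)$ are finite and vanish at time $T$. By the stability of viscosity solutions [9], and since the graph of $\mathcal N$ is closed, they are a subsolution and a supersolution for $\mathcal H$. Theorem 2 shows that they coincide. Hence $u_j$ converges locally uniformly to a solution $u$, which proves (a).

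For (c), Theorem 1 applies on each $\overline{\mathcal D}_j$. Its solution satisfies (4.6) as soon as the closure of $\{\psi<1\}$ lies in $\{|v|<j\}$. The same limiting argument applies.

*Step 3. The ESRE.* By Theorem 1, $Y^j=u_j(s,V_s)$ solves the BSDE for $\mathcal H^{\chi_j}$, with $Z^j=z_j(s,V_s)$. Let $\tau_R$ be the minimum of $T$ and the first time at which $|V|\ge R$.

On $[t_0,\tau_R]$ the processes $Y^j$ are uniformly bounded and converge uniformly. For $j\ge R$ their generators equal $\mathcal H$ there and are bounded by $C_R(1+|z|^2)$. Itô's formula for $e^{cY^j}$, with $c$ large, bounds $Z^j$ in $L^2$ on this interval. Itô's formula for $|Y^i-Y^j|^2$ then shows that $(Z^j)$ is Cauchy in $L^2$ there.

Almost surely $\tau_R=T$ for large $R$. The limit therefore solves the BSDE for $\mathcal H$ on $[t_0,T]$, and $Z$ is a Borel function of $(s,V_s)$. Taking exponentials gives (b). ∎

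### 4.3 Sharpness of the Threshold

**Theorem 4.** Let $T>0$ and $\rho\in[1/\sqrt2,1]$. Take $n=m=1$, $d=2$ and $\mathcal D=(0,\infty)$ with normal reflection. Let $F=0$, $r=0$, $\Gamma=\mathbb R$ and $\sigma=(\rho,\sqrt{1-\rho^2})$.

(a) If $G=(1,0)$ and $\widetilde\mu=-v^2$, no subsolution is bounded above.

(b) If $G=(v^2,0)$ and $\widetilde\mu=0$, there are infinitely many nonpositive viscosity solutions with terminal value zero.

In both cases $\varrho=\rho$ on $\mathcal D$, and every hypothesis of Theorem 3 except the correlation bound is satisfied.

*Proof.* Condition (F1) is clear. Condition (F3) follows from pathwise uniqueness for locally Lipschitz coefficients. Condition (F2) follows from Itô's formula, since $\log(1+v^2)$ has zero derivative at $0$ and $\mathcal L\log(1+v^2)$ is bounded above. For $z=(z_1,0)$ we have
$$\mathcal H=\tfrac12z_1^2-(\widetilde\mu+\rho z_1)^2.$$

(a) Here $\mathcal H\le2\rho v^2z_1-v^4$. Suppose that $u\le M$ is a subsolution. Let $h_R$ be the classical solution of
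$$\partial_th+\tfrac12h''+2\rho v^2h'+v^4=0\quad\text{on }[0,T)\times(1,R),$$
with zero terminal and lateral values. For $\eta>0$, the subsolution inequality prevents $u+h_R-M-\eta(T-t)$ from having a positive maximum. Hence $u\le M-h_R$.

By the Feynman–Kac formula, $h_R(0,v)=\mathbb E\int_0^{\tau_R\wedge T}X_s^4\,ds$. Here $dX=2\rho X^2ds+dB$ for a Brownian motion $B$, $X_0=v$, and $\tau_R$ is the exit time from $(1,R)$.

Take $v>2+1/T$. The event $\{\sup_{s\le T}|B_s|\le1\}$ has positive probability. On it, $\xi=X-B$ satisfies $\dot\xi=2\rho X^2\ge(\xi-1)^2$. Thus $X$ stays above $1$ and explodes before $T$. Up to the explosion time,
$$\int X_s^4\,ds\ge\tfrac12\int_v^\infty(\xi-1)^2\,d\xi=\infty .$$
So $h_R(0,v)\to\infty$ as $R\to\infty$, a contradiction.

(b) Let $\Phi$ be the standard normal distribution function, and put
$$U(t,v)=2v\,\Phi\Big(-\frac1{v\sqrt{T-t}}\Big).$$
This function is familiar from the theory of strict local martingales [8]. It solves $\partial_tU+\frac12v^4U''=0$, tends to zero locally uniformly as $t\to T$, and vanishes with all its derivatives at $v=0$.

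With $\kappa=2\rho^2-1$, the equation for $u$ reads
$$\partial_tu+\tfrac12v^4\big(u''-\kappa(u')^2\big)=0.$$
For every $c\ge0$, it is solved by $-\kappa^{-1}\log(1+cU)$ if $\kappa>0$, and by $-cU$ if $\kappa=0$. ∎

### 4.4 Examples

**Convex domains.** Let $\mathcal D$ be convex with normal reflection, and let $F,G$ be continuous and uniformly Lipschitz in $v$. This includes reflected Ornstein–Uhlenbeck factors in half-spaces and orthants.

Fix $v_*\in\mathcal D$. The velocity of a sliding path would be both normal and tangential, hence zero. This is impossible because $\langle\gamma,v_*-v\rangle>0$ for $\gamma\in\mathcal N(v)$. Itô's formula for $|V-v_*|^2$ gives (F2). Pathwise uniqueness [25] gives (F3).

**Heston factors.** Let
$$dV_i=\beta_i(\bar v_i-V_i)\,dt+\nu_i\sqrt{V_i}\,dW_i$$
on the orthant, with positive constants and $\mathcal N\equiv\emptyset$. Assumption 2 and (F1) are immediate. Linear growth gives (F2), and the Yamada–Watanabe theorem gives (F3).

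Suppose that asset $i$ is driven by $\rho_iW_i+\sqrt{1-\rho_i^2}\,W_{n+i}$ and that $\Gamma=\mathbb R^n_+$. Multiplying a row of $(\widetilde\mu,\sigma)$ by a positive number does not change $\mathcal H$, so we may normalize the volatilities to one. Then $\varrho\le\max_i|\rho_i|$. If this maximum is below $1/\sqrt2$, Theorem 3 applies to any continuous $\theta$ and any continuous $r$ that is bounded above.

**Oblique reflection in an orthant.** Let $F,G$ be constant with $GG^*>0$. Let $\mathcal N(v)=\operatorname{co}\{R_i:v_i=0\}$, where the $R_i$ are the normalized columns of a completely-$\mathcal S$ matrix.

By [4], the oscillations of a solution of the Skorokhod problem and of its pushing term are bounded by a constant times the oscillation of the input. This gives (F1) and (F2). Uniqueness in law is the theorem of Taylor and Williams [26]. Thus Theorem 1 applies for every completely-$\mathcal S$ matrix.

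## 5 Concluding Remarks

The boundedness, smoothness and Lipschitz assumptions of [18] are not needed for the Neumann problem to be well posed. For bounded data, conditions (F1)–(F3) are the exact requirements on the factor. For a convex cone and a short rate bounded above, a correlation below $1/\sqrt2$ at infinity removes every growth condition on the market price of risk, and this constant is optimal.

In the unbounded case, our uniqueness statement concerns the Neumann problem and not arbitrary adapted solutions of (2.1). We have not addressed nonconvex cones in that case, or the admissibility of the associated feedback portfolio. It would also be of interest to find the optimal growth conditions above the threshold.

## Appendix A. Proof of the Selection Result

We prove Proposition 2 in four steps.

**Step 1. A discrete control problem.** Put
$$\mathsf A=\{|a|\le k\}\times[0,k],\qquad \beta=(1+|F|+|G|^2)^{-1},\qquad M=\sup|w|+1.$$
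An *action* $\alpha$ has a base point $x_\alpha=(t,v)\in Q$ and is of one of two kinds.

- A *diffusive* action carries a pair $(a,c)\in\mathsf A$. With all functions evaluated at $x_\alpha$, its coefficients are
$$b_\alpha=\beta\binom{1}{F+Ga},\quad\Sigma_\alpha=\sqrt\beta\binom{0}{G},\quad c_\alpha=\beta c,\quad\ell_\alpha=\beta\big(f+cp-\langle a,q\rangle\big).$$
- A *reflecting* action carries a direction $\gamma\in\mathcal N(v)$. It has $b_\alpha=(0,\gamma)$, and its other coefficients vanish.

All coefficients are bounded uniformly in $\alpha$. With derivatives taken in $\mathbb R^{1+n}$, set
$$\mathcal A_\alpha\varphi=\langle b_\alpha,D\varphi\rangle+\tfrac12\operatorname{Tr}(\Sigma_\alpha\Sigma_\alpha^*D^2\varphi)-c_\alpha\varphi+\ell_\alpha .$$
Fix a countable set $\mathbb A$ of actions that is dense in each kind.

Let $\varepsilon,h\in(0,1)$, and let $B$ be a $d$-dimensional Brownian motion. For $x\in\mathbb R^{1+n}$, define
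$$\mathcal T_\alpha U(x)=h(\ell_\alpha+\varepsilon M)+e^{-(\varepsilon+c_\alpha)h}\,\mathbb E\,U(x+hb_\alpha+\Sigma_\alpha B_h).$$
Let $g_\varepsilon(x)$ be the supremum of $g(v)$ over $v\in\overline{\mathcal D}$ with $|(T,v)-x|<\varepsilon$. If there is no such $v$, call $x$ *premature* and put $g_\varepsilon(x)=-1/\varepsilon$.

By the contraction principle, there is a bounded Borel function $U$ with
$$U(x)=\max\Big\{g_\varepsilon(x),\ \sup_{\alpha\in\mathbb A,\ |x_\alpha-x|<\varepsilon}\mathcal T_\alpha U(x)\Big\}.\tag{A.1}$$
It satisfies $|U|\le C/\varepsilon$, uniformly in $h$.

**Step 2. A smooth majorant of $w$.** Let $\psi$ be a mollification of $U$ at a scale below $\varepsilon$. Then $\psi(T,\cdot)\ge g$. Since $\mathcal T_\alpha$ is affine and commutes with translations, (A.1) gives $\psi(x_\alpha)\ge\mathcal T_\alpha\psi(x_\alpha)$ for $\alpha\in\mathbb A$.

The derivatives of $\psi$ are bounded independently of $h$. Hence
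$$\mathcal T_\alpha\psi-\psi=h\big(\mathcal A_\alpha\psi+\varepsilon(M-\psi)\big)+O_\varepsilon(h^2).$$
Fix a sufficiently small $h=h(\varepsilon)\le\varepsilon$. By density, every action then satisfies
$$\mathcal A_\alpha\psi(x_\alpha)\le-\varepsilon\big(M-\psi(x_\alpha)\big)+\varepsilon/2.\tag{A.2}$$

We claim that $w\le\psi$ on $Q$. If not, put $\varphi=\psi+\eta\sqrt{1+|x|^2}$. For small $\eta$, the function $w-\varphi$ has a positive maximum at some $\bar x\in Q^\circ$, and $\psi(\bar x)\le M-1$. Since
$$H(x,y,z)=\max_{(a,c)\in\mathsf A}\{f+c(p-y)+\langle a,z-q\rangle\}$$
is nonincreasing in $y$, the subsolution property gives an action based at $\bar x$ with $\mathcal A_\alpha\varphi(\bar x)\ge0$. But (A.2) gives $\mathcal A_\alpha\varphi(\bar x)\le-\varepsilon/2+C\eta$. For small $\eta$ this is a contradiction.

Since $\psi(x_0)$ is an average of $U$, there is $x^\varepsilon$ with $|x^\varepsilon-x_0|<\varepsilon$ and $U(x^\varepsilon)\ge w(x_0)$.

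**Step 3. Passage to the limit.** Use the following Borel policy. Stop at $x$ if $U(x)=g_\varepsilon(x)$. Otherwise take the first action allowed in (A.1) with $\mathcal T_\alpha U(x)\ge U(x)-h\varepsilon^2$.

Starting from $x^\varepsilon$, run
$$dX^\varepsilon_\varsigma=b_{\alpha_j}d\varsigma+\Sigma_{\alpha_j}dB_\varsigma,\qquad \varsigma\in[jh,(j+1)h),$$
where $\alpha_j$ is chosen at $X^\varepsilon_{jh}$. Let $S^\varepsilon\in[0,\infty]$ be the stopping time of the policy. All processes are frozen after $S^\varepsilon$.

Write $X^\varepsilon=(\tau^\varepsilon,\Xi^\varepsilon)$. Over the diffusive steps, with coefficients evaluated at the base points, define
$$A^\varepsilon=\int a\,d\tau^\varepsilon,\quad J^\varepsilon=\int c\,d\tau^\varepsilon,\quad N^\varepsilon=\int\sqrt\beta\,dB,\quad\mathsf M^\varepsilon=\int G\,dN^\varepsilon .$$
Over the reflecting steps, define $K^\varepsilon=\int\gamma\,d\varsigma$ and $\kappa^\varepsilon=\int d\varsigma$.

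Iterating (A.1) gives $w(x_0)\le\mathbb E\,\mathcal Z^\varepsilon$, where, with superscripts omitted,
$$\mathcal Z^\varepsilon=\sum_{jh<S}he^{-\varepsilon jh-J_{jh}}\big(\ell_{\alpha_j}+\varepsilon M+\varepsilon^2\big)+\mathbf 1_{\{S<\infty\}}e^{-\varepsilon S-J_S}g_\varepsilon(X_S).\tag{A.3}$$
The nondecreasing process $\tau^\varepsilon$ stays in $[-1,T+2]$. Therefore $J^\varepsilon$ and $\sum_jh|\ell_{\alpha_j}|$ are bounded by constants. Also
$$\sum_{jh<S}h\varepsilon e^{-\varepsilon jh}\le\min(2,\varepsilon S).$$
It follows that $\mathcal Z^\varepsilon\le C$, and that
$$\mathbb E\big[e^{-\varepsilon S^\varepsilon};\ S^\varepsilon<\infty,\ X^\varepsilon_{S^\varepsilon}\text{ is premature}\big]\le C\varepsilon.\tag{A.4}$$

All the processes have bounded drift and diffusion coefficients, so their laws are tight. By Skorokhod's theorem we may assume, along a sequence $\varepsilon\to0$, that they converge locally uniformly a.s. and that $S^\varepsilon\to S\in[0,\infty]$. We denote the limits without the superscript.

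Before stopping, the base points converge locally uniformly to $X$. Hence $X$ takes values in $Q$. Integrals of continuous functions of the base points against the uniformly Lipschitz processes above also converge.

The martingale properties pass to the limit by the uniform moment bounds. In the filtration generated by the limit processes, $N$ and $\mathsf M$ are thus martingales with
$$\langle N\rangle=(\tau-t_0)I_d,\qquad\langle\mathsf M,N\rangle=\int G(X)\,d\tau,\qquad\langle\mathsf M\rangle=\int GG^*(X)\,d\tau .$$
Therefore $\mathsf M=\int G(X)\,dN$, and
$$
\begin{aligned}
\Xi_\varsigma&=v_0+\int_0^\varsigma F(X)\,d\tau+\int_0^\varsigma G(X)\,(dN+dA)+K_\varsigma,\\
\varsigma\wedge S&=\int_0^\varsigma\beta(X)^{-1}d\tau+\kappa_\varsigma .
\end{aligned}\tag{A.5}
$$

By convexity, an increment of $(A,J)$ lies in $\mathsf A$ times the corresponding increment of $\tau$. We also have $|dK|\le d\kappa$. On short intervals at $\varsigma$ over which $\kappa$ increases, the ratio of the increments of $K$ and $\kappa$ lies in $\mathcal N_\delta(\Xi_\varsigma)$. By (3.1), $dK=\widehat\gamma\,d\kappa$ with $\widehat\gamma\in\mathcal N(\Xi)$ $d\kappa$-a.e. Using left derivatives, we may take $\widehat\gamma$ progressive.

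By (A.4), after passing to a subsequence, the stopping point is eventually not premature on $\{S<\infty\}$. Thus
$$\tau_S=T\quad\text{and}\quad g_\varepsilon(X^\varepsilon_{S^\varepsilon})\to g(\Xi_S)\qquad\text{a.s. on }\{S<\infty\}.\tag{A.6}$$
In particular $S>0$.

**Step 4. Return to physical time.** The process $\tau$ is strictly increasing on $[0,S)$. Indeed, on an interval where it is constant, $N$, $\mathsf M$ and $A$ are constant too. Then (A.5) gives $\dot\kappa=1$ and $\dot\Xi\in\mathcal N(\Xi)$, contrary to (F1).

Put $\mathfrak e=\tau_\infty$ and $\upsilon_s=\inf\{\varsigma:\tau_\varsigma>s\}$. In the time-changed filtration, $N_{\upsilon_s}$ is a continuous martingale with bracket $(s\wedge\mathfrak e-t_0)I_d$. On an extension of the space, it agrees up to $\mathfrak e$ with a Brownian motion $\widetilde W$. Moreover,
$$(A,J)_{\upsilon_s}=\int_{t_0}^s(a_\varsigma,c_\varsigma)\,d\varsigma$$
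for a progressive $\mathsf A$-valued pair $(a,c)$.

By Girsanov's theorem, $W=\widetilde W+\int a\,ds$ is a Brownian motion under an equivalent measure $\mathbb P$, and the measure used so far is $\mathbb P^a$. By (A.5),
$$V_s=\Xi_{\upsilon_s},\qquad\zeta_s=\kappa_{\upsilon_s},\qquad\gamma_s=\widehat\gamma_{\upsilon_s}$$
define a local solution on $[t_0,\mathfrak e)$ under $\mathbb P$.

By (F2), $V$ is a.s. bounded. On the event $\{\sup|V|\le R\}$, apply Itô's formula to $\phi(V)$, with $\phi$ from Lemma 1 for the ball of radius $R$. This gives $\zeta_{\mathfrak e-}<\infty$. The second identity in (A.5) now shows that $S<\infty$ a.s.

By (A.6), $\mathfrak e=T$. The local solution therefore extends continuously to a weak solution, with $V_T=\Xi_S$. Finally, $\mathcal Z^\varepsilon$ converges a.s. to the random variable in (3.8). Since $\mathcal Z^\varepsilon\le C$, Fatou's lemma proves (3.8). ∎

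## Appendix B. Proof of Comparison for Bounded Data

We prove Proposition 3. Proposition 2 with zero data shows that weak solutions exist.

Let $w,w'$ be a bounded subsolution and supersolution that are ordered at time $T$. By the insertion theorem for semicontinuous functions, there is $g\in C_b$ with $w(T,\cdot)\le g\le w'(T,\cdot)$. Fix $x_0\in Q^\circ$. By (F3), the occupation measure
$$\mathfrak m(E)=\mathbb E\int_{t_0}^T\mathbf 1_E(s,V_s)\,ds$$
is the same for all weak solutions from $x_0$.

**Step 1. Linear generators.** Let $H=f\in C_b(Q)$. Apply Proposition 2 with $k=0$ to $w$ and to $-w'$. Together with (F3), this gives
$$w(x_0)\le\mathbb E\,\xi\le w'(x_0),\qquad\xi=g(V_T)+\int_{t_0}^Tf(s,V_s)\,ds.$$
So comparison holds for $f$, and Lemma 2 gives a solution $u$ with $u(x_0)=\mathbb E\xi$.

The filtration of a weak solution need not be Brownian, so we construct the martingale integrand directly. Take $\psi_j\in\mathcal S^+$ converging to $u$, and put
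$$M^j_s=\psi_j(x_0)+\int_{t_0}^s\langle z_{\psi_j}(\varsigma,V_\varsigma),dW_\varsigma\rangle .$$
By Lemma 3, $M^j_T\ge\xi$. Since $\mathbb EM^j_T\to\mathbb E\xi$, we get $M_T^j\to\xi$ in $L^1$.

Hence $M^j$ converges uniformly in probability, and $\langle M^i-M^j\rangle_T\to0$ in probability. So $z_{\psi_j}$ converges in $\mathfrak m$-measure to a Borel function $z$, and
$$\mathbb E[\xi|\mathcal F_s]=u(x_0)+\int_{t_0}^s\langle z(\varsigma,V_\varsigma),dW_\varsigma\rangle.$$
Since $\xi$ is bounded, $z\in L^2(\mathfrak m)$. Lemma 3, applied to both classes $\mathcal S^\pm$, identifies the left side with $u(s,V_s)+\int_{t_0}^sf(\varsigma,V_\varsigma)\,d\varsigma$.

Call a solution of (3.6) *Markovian* if
$$Y_{t_0}=y_0,\qquad (Y_s,Z_s)=(y,z)(s,V_s)\ \text{ a.e.},$$
where $y_0\in\mathbb R$ and $y,z\in L^2(\mathfrak m)$ are the same for all weak solutions from $x_0$. We have found a Markovian solution for each $f\in C_b(Q)$. Density and the standard $L^2$ estimate extend this to $f\in L^2(\mathfrak m)$.

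**Step 2. Lipschitz generators.** Let $h$ be continuous and uniformly Lipschitz in $(y,z)$, with $h(\cdot,0,0)$ bounded. Step 1 and the usual Picard iteration give a Markovian solution $(Y,Z)$ of (3.6) with generator $h$. We claim that every bounded subsolution $w$ for $h$ with $w(T,\cdot)\le g$ satisfies
$$w(x_0)\le Y_{t_0}.\tag{B.1}$$

After multiplying the unknown by $e^{k't}$ for large $k'$, we may assume that $h$ is nonincreasing in $y$. Let $k$ be its Lipschitz constant. For bounded continuous $p,q$, we have
$$h(x,y,z)\le h(x,p(x),q(x))+k(p(x)-y)^++k|z-q(x)|.$$
So (3.8) holds with $f=h(\cdot,p,q)$.

On the weak solution provided by Proposition 2, Itô's formula gives
$$Y_{t_0}=\mathbb E^a\Big[D_Tg(V_T)+\int_{t_0}^TD_s\big(h(s,V_s,Y_s,Z_s)+c_sY_s-\langle a_s,Z_s\rangle\big)ds\Big].$$
The density of $\mathbb P^a$ has $L^2$ norm at most $e^{k^2T/2}$. Subtracting this identity from (3.8) and using the Cauchy–Schwarz inequality, we get
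$$w(x_0)-Y_{t_0}\le C_{k,T}\big(\|p-y\|_{L^2(\mathfrak m)}+\|q-z\|_{L^2(\mathfrak m)}\big).$$
The right side can be made arbitrarily small, which proves (B.1).

**Step 3. Quadratic generators.** Let $H\in\mathscr H$ with constant $C>0$, and put $\lambda=2C$. Choose $L>\sup|w|+\|g\|_\infty+CT$, and let $\hat y$ be the projection of $y$ onto $[e^{-\lambda L},e^{\lambda L}]$. Then $e^{\lambda w}$ is a subsolution for
$$h(x,y,z)=\lambda\hat y\,H\Big(x,\frac{\log\hat y}\lambda,\frac z{\lambda\hat y}\Big)-\frac{|z|^2}{2\hat y}.$$
This function satisfies $-\lambda C\hat y-|z|^2/\hat y\le h\le\lambda C\hat y$. For $k\ge\lambda C$, define
$$h_k(x,y,z)=\sup_{y',z'}\big\{h(x,y',z')-k|y-y'|-k|z-z'|\big\}.$$
These functions satisfy the hypotheses of Step 2. They decrease locally uniformly to $h$, and $h\le h_k\le\lambda C\hat y$. In particular, $-C'(1+|z|^2)\le h_k\le C'$ for a constant $C'$.

Let $(Y^k,Z^k)$ be the Markovian solution for $h_k$ with terminal function $e^{\lambda g}$. By (B.1), $e^{\lambda w(x_0)}\le Y^k_{t_0}$. The comparison theorem for Lipschitz BSDEs, whose proof by linearization is valid in any filtration, shows that $Y^k$ decreases to a limit $Y$. It also shows that $Y^k>0$ and
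$$|\log Y^k_s|\le\lambda\big(\|g\|_\infty+C(T-s)\big).$$

We pass to the limit by Kobylanski's argument [20]. Let $\Phi$ solve $\frac12\Phi''=1+6C'\Phi'$ with $\Phi(0)=\Phi'(0)=0$. For $j\ge k$, Itô's formula for $\Phi(Y^k-Y^j)$ gives
$$\mathbb E\int(1+6C'\Phi')|Z^k-Z^j|^2ds\le C'\,\mathbb E\int\Phi'\,(2+|Z^j|^2)\,ds,$$
where $\Phi'$ is evaluated at $Y^k-Y^j$. With $k$ fixed, this bounds $Z^j$ in $L^2$. Let $Z$ be a weak limit point. Insert
$$|Z^j|^2\le3\big(|Z^j-Z^k|^2+|Z^k-Z|^2+|Z|^2\big)$$
and let $j\to\infty$ along the subsequence. Weak lower semicontinuity yields
$$\mathbb E\int|Z^k-Z|^2ds\le C'\,\mathbb E\int\Phi'(Y^k-Y)\,(2+3|Z|^2)\,ds\longrightarrow0 .$$

The generators therefore converge in $L^1$, and $(Y,Z)$ solves the BSDE for $h$. Consequently $(\lambda^{-1}\log Y,\ Z/(\lambda Y))$ is a bounded Markovian solution of (3.6) whose initial value is at least $w(x_0)$.

Apply the same construction to $-w'$ and $-H(x,-y,-z)$. It gives a bounded solution of (3.6) whose initial value is at most $w'(x_0)$.

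**Step 4. Uniqueness and conclusion.** For a bounded solution of (3.6), Itô's formula for $e^{cY}$ with $c$ large shows that $\int\langle Z,dW\rangle$ is a BMO martingale.

Let $(Y,Z)$ and $(Y',Z')$ be two such solutions. Write
$$H(\cdot,Y',Z)-H(\cdot,Y',Z')=\langle\chi,Z-Z'\rangle,\qquad|\chi|\le C(1+|Z|+|Z'|).$$
The stochastic exponential of a continuous BMO martingale is uniformly integrable [19]. Hence $\mathcal E(\int\langle\chi,dW\rangle)$ defines an equivalent measure $\mathbb Q$. Tanaka's formula and the one-sided Lipschitz condition in $y$ give
$$\mathbb E^{\mathbb Q}(Y_s-Y_s')^+\le C\int_s^T\mathbb E^{\mathbb Q}(Y_\varsigma-Y'_\varsigma)^+\,d\varsigma .$$
So $Y\le Y'$, and by symmetry the two solutions coincide. Step 3 now gives $w(x_0)\le w'(x_0)$, which is comparison for $H$.

By Lemma 3, the same argument applies with $(Y',Z')=(\psi,z_\psi)(s,V_s)$ for $\psi\in\mathcal S^+$. It gives $Y_s\le\psi(s,V_s)$. The reverse inequality holds for members of $\mathcal S^-$. By Lemma 2, $Y_s=u(s,V_s)$. ∎
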